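# Minimum-Variance Importance Sampling Estimators for Markov Process Expectations with Rewards of Either Sign

Claude

*Autonomous unpublished manuscript*

We study importance sampling for the expected cumulative discounted reward of a Markov chain. The rewards may change sign, provided their absolute values have finite expected sum. We consider all estimators that score one path, giving each reward a nonnegative weight that corrects for the change of measure. The minimum variance in this class is given exactly by an optimal stopping problem, which yields a necessary and sufficient condition for zero variance. The minimum is attained by a sampler that draws a sign, follows time-homogeneous Markov dynamics, and terminates almost surely. These results also hold for diffusions with Lipschitz coefficients, with no smoothness assumption on the value function. For chains, we further determine the exact trade-off between variance and run length within the class.

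*Key words:* importance sampling; Markov process; zero variance; optimal stopping
*MSC subject classification:* Primary: 65C40; secondary: 65C05, 60G40

## 1. Introduction.

Importance sampling estimates $\mathrm{E}Z$ by drawing from another probability $Q$ and returning $ZL$, where $L$ is a likelihood ratio. The smallest variance obtainable in this way is $(\mathrm{E}|Z|)^2-(\mathrm{E}Z)^2$; see Hammersley and Handscomb [7]. When $Z=\sum_nR_n$ is a sum of rewards earned by a Markov chain $X$, the optimal $Q$ is usually not Markov.

Awad, Glynn, and Rubinstein [1, Theorem 2] showed that the Markov property is restored by the *filtered* estimator $\sum_nL_nR_n$ of Glasserman [6], in which each reward has its own likelihood ratio. For nonnegative discounted rewards, this estimator has zero variance under an explicit Markov change of measure. Their theorem does not cover rewards that change sign, such as profits or centered costs. Their sampler may also run forever, even when the original chain terminates; Hartmann et al. [8] have recently examined this behavior for diffusions. Finally, a problem can have several zero-variance samplers with very different run lengths [1, Example 10], and the theorem does not say which is best.

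We address these three points by optimizing over the estimator as well as the measure. The estimators have the form $W=\sum_{n\le N}w_nR_n$, where $N$ is the run length and the weights $w_n$ are nonnegative. The weights may depend on the entire run and on auxiliary randomness. This class of *samplers* is defined in §2.

Let $u_+(x)$ and $u_-(x)$ be the expected totals of the positive and negative parts of the rewards, starting from $x$. We assume both are finite. Put $u=u_+-u_-$, let $\Lambda_n$ be the discount factor at time $n$, and define
$$h(x)=\sup_\tau \mathrm{E}_x\,\Lambda_\tau\max(u_+,u_-)(X_\tau), \tag{1}$$
where $\tau$ ranges over bounded stopping times. Our main result, in §3, is that
$$\min \operatorname{var}_Q W=4\,\big(h(x)-u_+(x)\big)\big(h(x)-u_-(x)\big). \tag{2}$$
The minimum is attained by a sampler that is time-homogeneous Markov, given an initial random sign, and that terminates almost surely. When $u(x)\ge0$, it follows that zero variance is possible exactly when
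$$\mathrm{E}_x\,\Lambda_\tau\,(-u(X_\tau))^+\le \mathrm{E}_x\sum_{n<\tau}R_n^+\qquad\text{for all bounded stopping times }\tau. \tag{3}$$
Thus, whenever any sampler has zero variance, a terminating Markov sampler does too.

In §4 we prove (2) for diffusions with Lipschitz coefficients, without the sign and smoothness conditions of [1, Theorem 4]. In §5 we give examples, including one in which (2) vanishes while the standard estimators have arbitrarily large variance under every change of measure. In §6 we show, for chains, that every sampler is dominated in both run length and convex order by a member of an explicit family. This identifies the stochastically shortest run length compatible with minimum variance.

Closely related work comes from particle transport. For nonnegative rewards, the *last-event* estimator, which scores only when the path is killed, has a classical terminating zero-variance scheme; see Spanier and Gelbard [17] and Hoogenboom [10], and Booth [2] for general zero-variance constructions. Our sampler reduces to that scheme when the rewards are nonnegative, and in that case our contribution is the optimality result of §6. Khisamutdinov [12] studied a general class of estimators for integral equations.

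For signed problems, Bulavskii [3] considered variance minimization for the filtered (collision) estimator, and Liu et al. [14] found the optimal behavior policy for its counterpart in policy evaluation. Both keep the form of the estimator fixed. Cui et al. [4] optimized a random horizon while keeping the original dynamics. To our knowledge, (2), (3), and the dominance result of §6 are new.

The restriction to one path and nonnegative weights matters. Zero variance can also be obtained from two separate runs (Owen and Zhou [16]) or from a perfect control variate (Henderson and Glynn [9]), and our lower bounds do not apply to those methods. As with other optimal importance measures, ours depend on unknown value functions. They are benchmarks and targets for approximation.

## 2. A lower bound on the variance for Markov chains.

Let $X$ be a Markov chain with kernel $P$ on a measurable space $S$. All sets and functions are assumed measurable. Let $T=\inf\{n\ge0:X_n\in K\}$ for a possibly empty set $K$. Given $\beta:S\times S\to(0,\infty)$ and $f:S\to\mathbb R$, put
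$$\Lambda_n=I(T\ge n)\prod_{j=1}^n\beta(X_{j-1},X_j),\qquad R_n=\Lambda_nf(X_n),\qquad Z=\sum_{n\ge0}R_n,$$
and let $B(y,dz)=I(y\notin K)\beta(y,z)P(y,dz)$. For a sign $\sigma\in\{+,-\}$, write
$$f_\sigma=(\sigma f)^+,\qquad u_\sigma=\sum_{n\ge0}B^nf_\sigma,\qquad \bar u=u_++u_-.$$

**Assumption 1.** *The function $\bar u(y)=\mathrm{E}_y\sum_n|R_n|$ is finite on $S$.*

Then $u(y)=u_+(y)-u_-(y)=\mathrm{E}_yZ$. Also $u_\sigma=f_\sigma+Bu_\sigma$, and $B^nu_\sigma\to0$ pointwise.

**Remark 1 (Transition Rewards).** The functional in [1] also has rewards $g(X_{n-1},X_n)$. It is covered by taking $(X_{n-1},X_n)$ as the state, with reward $f(X_n)+g(X_{n-1},X_n)$ and a dummy value $X_{-1}$ for which $g=0$. Assumption 1 of [1] then implies ours. The transition kernels constructed below still depend only on $X_n$, while the stopping probabilities may depend on the last transition.

Fix the initial state $x$. We describe a sampler by specifying how the expected $n$th reward is distributed over the outcomes of the simulation.

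**Definition 1.** A *sampler* consists of a probability space $(\Omega,\mathcal G,Q)$, a run length $N\in\{0,1,\dots,\infty\}$, $S$-valued variables $X_n$ defined on $\{N\ge n\}$, and finite nonnegative measures $\rho_n$ on $\mathcal G$, such that:

(i) $\rho_n$ is carried by $\{N\ge n\}$, and for all bounded $\phi$,
$$\int\phi(X_0,\dots,X_n)\,d\rho_n=\mathrm{E}_x\big[|R_n|\,\phi(X_0,\dots,X_n)\big];$$

(ii) the signed measure $\nu=\sum_n\operatorname{sgn}(R_n)\rho_n$ satisfies $\nu\ll Q$.

Its *estimator* is $W=d\nu/dQ$. The sampler is *covering* if $\rho_n\ll Q$ for every $n$.

By Assumption 1, the series for $\nu$ converges in total variation, and $\mathrm{E}_QW=u(x)$. Write $w_n|R_n|$ for the density of the absolutely continuous part of $\rho_n$, taking $w_n=0$ where $R_n=0$. By (ii) the singular parts cancel, so
$$W=\sum_{n\le N}w_nR_n,\qquad w_n\ge0. \tag{4}$$
Covering samplers are exactly the estimators (4) whose weights correct each term for the change of measure:
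$$\mathrm{E}_Q\big[w_n|R_n|\,\phi(X_0,\dots,X_n);\,N\ge n\big]=\mathrm{E}_x\big[|R_n|\,\phi(X_0,\dots,X_n)\big].$$
Under the usual support conditions, they include filtered estimators with or without random killing, last-event estimators, and mixtures of these.

A general sampler may also omit outcomes on which the rewards cancel exactly. The conventional estimator $ZL$ has this freedom: there $N=T$, $\rho_n=|R_n|\mathrm{P}_x$, and $\nu=Z\mathrm{P}_x$, so $Q$ may omit $\{Z=0\}$. Theorem 2 will show that this freedom does not change the infimum of the variance.

Put $\psi=\max(u_+,u_-)$, $h_0=\psi$, and $h_{k+1}=\max(\psi,Bh_k)$. By backward induction, $h_k$ is the value of (1) over $\tau\le k$. Hence
$$h_k\uparrow h,\qquad h=\max(\psi,Bh),\qquad \psi\le h\le\bar u.$$
Define
$$v_\sigma=h-u_{-\sigma},\qquad \bar v=v_++v_-. \tag{5}$$
Then $0\le v_\sigma\le u_\sigma$ and $v_+-v_-=u$. Finally, put
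$$\Phi_\sigma\phi=(B\phi-f_{-\sigma})^+,\qquad v_{\sigma,n}=\Phi_\sigma^nv_\sigma.$$

**Theorem 1.** *Under Assumption 1, every sampler satisfies*
$$\mathrm{E}_Q\big[(\sigma W)^+;\,N\ge n\big]\ge v_{\sigma,n}(x) \tag{6}$$
*for both signs and all $n\ge0$. In particular, $\operatorname{var}_QW\ge4v_+(x)v_-(x)$.*

*Proof.* Let $\tau$ be a bounded stopping time and let $F=\{\tau\ge n,\ \sigma u(X_\tau)>0\}$. The event $F\cap\{\tau=i\}$ is determined by $X_0,\dots,X_i$. It therefore defines a subset $C_i$ of $\{N\ge i\}$. The $C_i$ are disjoint, and their union $C$ lies in $\{N\ge n\}$.

Fix $j$. For $i\le j$, Definition 1(i) gives
$$\int_{C_i}\sigma\operatorname{sgn}(R_j)\,d\rho_j=\mathrm{E}_x[\sigma R_j;\,F,\ \tau=i].$$
The integral of the same function over $\bigcup_{i>j}C_i$ is at least
$$-\rho_j(\tau>j,\ \sigma R_j<0)=-\mathrm{E}_x[\Lambda_jf_{-\sigma}(X_j);\,\tau>j].$$
Summing over $j$ and using the Markov property at $\tau$, we obtain
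$$\mathrm{E}_Q[(\sigma W)^+;N\ge n]\ge\sigma\nu(C)\ge \mathrm{E}_x\Big[I(\tau\ge n)\Lambda_\tau(\sigma u(X_\tau))^+-\sum_{j<\tau}\Lambda_jf_{-\sigma}(X_j)\Big]. \tag{7}$$

We maximize the right side over $\tau\le n+k$ by backward induction. From time $n$ on, the value with $i$ steps remaining satisfies
$$J_0=(\sigma u)^+=\psi-u_{-\sigma},\qquad J_{i+1}=\max(J_0,\,BJ_i-f_{-\sigma}).$$
Since $u_{-\sigma}=f_{-\sigma}+Bu_{-\sigma}$, this gives $J_i=h_i-u_{-\sigma}$. Before time $n$ stopping pays zero, so each further step applies $\Phi_\sigma$. The maximum is thus $\Phi_\sigma^n(h_k-u_{-\sigma})(x)$, which increases to $v_{\sigma,n}(x)$ as $k\to\infty$. This proves (6).

Taking $n=0$ gives $\mathrm{E}_QW^2\ge(\mathrm{E}_Q|W|)^2\ge\bar v(x)^2$, and $\bar v^2-u^2=4v_+v_-$. □

## 3. The minimum-variance change of measure for Markov chains.

To attain the bound, we divide the rewards between two problems whose value functions are $v_+$ and $v_-$. Put
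$$\kappa=h-Bh,\qquad a_\sigma=\kappa\,I(\sigma f>0),\qquad b_\sigma=(|f|-\kappa)\,I(\sigma f<0). \tag{8}$$
The bound on $\kappa$ in the next lemma is a discrete form of the Lewy–Stampacchia inequality [13].

**Lemma 1.** *We have $0\le\kappa\le|f|$, and*
$$v_\sigma=a_\sigma-b_\sigma+Bv_\sigma,\qquad a_\sigma b_\sigma=0,\qquad \sum_\sigma(a_\sigma+b_\sigma)=|f|. \tag{9}$$
*Moreover, $b_\sigma=\min(f_{-\sigma},Bv_\sigma)$.*

*Proof.* Since $h=\max(\psi,Bh)$, we have $\kappa\ge0$. If $\kappa(y)>0$, then $h(y)=u_s(y)$ for some sign $s$, and
$$\kappa(y)\le u_s(y)-Bu_s(y)=f_s(y).$$
Thus $\kappa\le|f|$. We also see that $\kappa(y)>0$ forces $s=\operatorname{sgn}f(y)$ and $v_{-s}(y)=0$.

The identities (9) follow from $v_\sigma-Bv_\sigma=\kappa-f_{-\sigma}$ and (8). The last claim is trivial where $\sigma f\ge0$. Where $\sigma f<0$, we have $f_{-\sigma}=b_\sigma+\kappa$, $Bv_\sigma=b_\sigma+v_\sigma$, and $\min(\kappa,v_\sigma)=0$. □

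Define $Q^*$ as follows. If $\bar v(x)=0$, stop at once and return $W=0$. Otherwise draw a sign $\sigma$ with probability $\pi_\sigma=v_\sigma(x)/\bar v(x)$. At state $y$, stop with probability $p_\sigma(y)$, and otherwise move according to $M_\sigma$, where
$$p_\sigma(y)=\frac{a_\sigma(y)}{v_\sigma(y)},\qquad M_\sigma(y,dz)=\frac{B(y,dz)\,v_\sigma(z)}{Bv_\sigma(y)}.$$
The chain stays in $\{v_\sigma>0\}$. On this set, (9) shows that $p_\sigma\le1$, and that $Bv_\sigma>0$ wherever $p_\sigma<1$. With $N$ the time at which the run stops, put
$$L_n=\prod_{j=0}^{n-1}\frac{Bv_\sigma(X_j)}{(1-p_\sigma(X_j))\,\beta(X_j,X_{j+1})\,v_\sigma(X_{j+1})}$$
and
$$W=\frac{\sigma}{\pi_\sigma}\Big[L_N\Lambda_N\frac{a_\sigma(X_N)}{p_\sigma(X_N)}-\sum_{n<N}L_n\Lambda_nb_\sigma(X_n)\Big]. \tag{10}$$
Thus rewards of sign $\sigma$ are scored only at the last step, while rewards of the opposite sign are scored along the way.

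**Theorem 2.** *Under Assumption 1, the following hold.*

(i) *Formula (10) is the estimator of a sampler. Moreover, $Q^*(N<\infty)=1$ and $W=\sigma\bar v(x)$, $Q^*$-a.s.*

(ii) *This sampler has the minimum variance among all samplers, namely $4v_+(x)v_-(x)$. The same number is the infimum over covering samplers.*

(iii) *If $u(x)\ge0$, a zero-variance sampler exists if and only if $h(x)=u_+(x)$, or equivalently (3) holds. If $u\ge0$ on $S$, this is so for every $x$, whatever the signs of $f$.*

The case $u(x)\le0$ follows by replacing $f$ with $-f$. The proof uses a construction that we need again in §6. Let $\Omega$ be the disjoint union of the sets $\Omega_{\sigma,m}=\{\sigma\}\times S^{m+1}$, $m\ge0$. On $\Omega_{\sigma,m}$ put $N=m$ and
$$\lambda(dx_0,\dots,dx_m)=\delta_x(dx_0)B(x_0,dx_1)\cdots B(x_{m-1},dx_m)\,a_\sigma(x_m).$$
Since $a_\sigma\le f_\sigma$, the total mass of $\lambda$ is at most $\bar u(x)$.

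**Lemma 2.** *Let $\gamma_{\sigma,k}:S\to[0,1]$ for $k\ge1$. Define $\Delta_{\sigma,0}=a_\sigma$ and $\Delta_{\sigma,k}=\gamma_{\sigma,k}B\Delta_{\sigma,k-1}$, and suppose that*
$$\sum_{k\ge1}(1-\gamma_{\sigma,k})B\Delta_{\sigma,k-1}=b_\sigma. \tag{11}$$
*On $\Omega_{\sigma,m}$, let $\Gamma_{n,m}=\prod_{j=n}^{m-1}\gamma_{\sigma,m-j}(x_j)$ and*
$$\rho_n=\begin{cases}(\Gamma_{n+1,m}-\Gamma_{n,m})\lambda,&n<m,\\ \lambda,&n=m,\\ 0,&n>m.\end{cases}$$
*Then Definition 1(i) holds. On $\Omega_{\sigma,m}$ we have $\nu=\sigma\Gamma_{0,m}\lambda$, with total mass $\sigma\Delta_{\sigma,m}(x)$.*

*Proof.* Fix $\sigma$ and $n$. We compute the density of the law of $(x_0,\dots,x_n)$ under $\rho_n$ with respect to $\delta_x(dx_0)B(x_0,dx_1)\cdots B(x_{n-1},dx_n)$.

The set $\Omega_{\sigma,n}$ contributes $a_\sigma(x_n)$. For $m=n+k>n$, we have
$$\Gamma_{n+1,m}-\Gamma_{n,m}=(1-\gamma_{\sigma,k}(x_n))\Gamma_{n+1,m},$$
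and integrating out $x_m,\dots,x_{n+1}$ leaves $(1-\gamma_{\sigma,k}(x_n))B\Delta_{\sigma,k-1}(x_n)$. By (11), these contributions sum to $b_\sigma(x_n)$. Summing over $\sigma$ gives $|f(x_n)|$ by (9), which is Definition 1(i).

The same computation shows that, $\rho_n$-a.e. on $\Omega_{\sigma,m}$, the sign of $R_n$ is $\sigma$ if $n=m$ and $-\sigma$ if $n<m$. Therefore
$$\nu=\sigma\Big[1-\sum_{n<m}(\Gamma_{n+1,m}-\Gamma_{n,m})\Big]\lambda=\sigma\Gamma_{0,m}\lambda.$$
Its mass follows from the recursion for $\Delta_{\sigma,k}$. □

*Proof of Theorem 2.* (i) We suppress the subscript $\sigma$ on $v,a,b,p,M$. By (9), $b\le Bv$. Put $\gamma=1-b/Bv$, with $\gamma=1$ where $Bv=0$. Then $v=a+\gamma Bv$. Since $(\gamma B)^kv\le B^ku_\sigma\to0$, iteration gives
$$v=\sum_{k\ge0}(\gamma B)^ka. \tag{12}$$
The choice $\gamma_{\sigma,k}=\gamma$ therefore satisfies (11), because the sum there equals $(1-\gamma)Bv=b$. Let $\rho_n$ and $\nu$ be given by Lemma 2. The total variation of $\nu$ is $\bar v(x)$. If this is zero, the claim follows, so assume $\bar v(x)>0$.

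On $\{v>0\}$,
$$(1-p(y))M(y,dz)=\gamma(y)B(y,dz)\frac{v(z)}{v(y)},\qquad \frac bv=\frac1\gamma-1. \tag{13}$$
By (12), the measure $\Gamma_{0,m}\lambda$ gives no mass to paths that visit $\{v=0\}$. Multiplying the transition and stopping probabilities along a path thus gives
$$Q^*=\Gamma_{0,m}\lambda/\bar v(x)\qquad\text{on }\Omega_{\sigma,m}.$$
These masses sum to one, so $N<\infty$ a.s. Moreover, $\nu\ll Q^*$ and $d\nu/dQ^*=\sigma\bar v(x)$.

It remains to identify this density with (10). Write $\Gamma_n=\prod_{j<n}\gamma(X_j)$. By (13),
$$\frac{L_n\Lambda_n}{\pi_\sigma}=\frac{\bar v(x)}{\Gamma_nv(X_n)}.$$
Hence (10) equals
$$\sigma\bar v(x)\Big[\frac1{\Gamma_N}-\sum_{n<N}\Big(\frac1{\Gamma_{n+1}}-\frac1{\Gamma_n}\Big)\Big]=\sigma\bar v(x).$$
The individual terms here are the terms $w_nR_n$ of (4).

(ii) By (i), the variance is $\bar v(x)^2-u(x)^2=4v_+(x)v_-(x)$. It is minimal by Theorem 1.

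The proof of (i) used only two properties of $h$, namely $\psi\le h\le\bar u$ and $0\le h-Bh\le|f|$. Both hold for $(1-\varepsilon)h+\varepsilon\bar u$, $0<\varepsilon<1$. Repeat the construction with this function, so that $v_\sigma$ becomes
$$v^\varepsilon_\sigma=(1-\varepsilon)v_\sigma+\varepsilon u_\sigma.$$
Since $a_\sigma\le f_\sigma$, $\lambda$-almost every path in $\Omega_{\sigma,m}$ has $u_\sigma(x_j)>0$ for all $j\le m$. Along such a path $v_\sigma^\varepsilon>0$, and hence $\gamma>0$. So $\lambda$ is absolutely continuous with respect to the sampling measure, and the sampler is covering. Its variance $4v_+^\varepsilon(x)v_-^\varepsilon(x)$ tends to $4v_+(x)v_-(x)$ as $\varepsilon\downarrow0$.

(iii) If $u(x)\ge0$, then $v_+(x)\ge v_-(x)$. The minimum variance is therefore zero exactly when $v_-(x)=h(x)-u_+(x)=0$. The proof of Theorem 1 shows that $v_-(x)$ is the supremum of the right side of (7) for $n=0$ and $\sigma=-$. This gives (3). If $u\ge0$ on $S$, the left side of (3) vanishes. □

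**Remark 2 (Nonnegative Rewards).** If $f\ge0$, then $v_+=u$, $v_-=0$, $a_+=f$, and $b_+=0$. The kernel $M_+$ is that of [1], and (10) is the last-event estimator. Suppose the entire path is generated first, using $P$ wherever $Bu=0$, and the stopping decisions are made afterwards. Averaging (10) over these decisions gives the filtered estimator of [1]. Since (10) equals $u(x)$ a.s., so does its average. This recovers [1, Theorem 2(ii)].

## 4. The minimum-variance change of measure for stochastic differential equations.

Let $X$ solve a time-homogeneous stochastic differential equation in $\mathbb R^d$ with Lipschitz, possibly degenerate, coefficients. We stop $X$ at the hitting time $T$ of a closed set $K$, and work on the space of continuous paths with its natural filtration $(\mathcal F_t)$.

Let $f,g,\chi$ be real Borel functions, with $\chi$ locally bounded and $f=\chi=0$ on $K$. Put $\Lambda_t=\exp\int_0^t\chi(X_s)\,ds$ and
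$$A(dt)=\Lambda_tf(X_t)\,dt+I(T<\infty)\Lambda_Tg(X_T)\,\delta_T(dt).$$
We wish to compute $u(x)=\mathrm{E}_xA[0,\infty)$ for a fixed $x\notin K$. Let $u_\sigma$ be the same expectation with $f_\sigma$ and $g_\sigma=(\sigma g)^+$ in place of $f$ and $g$.

**Assumption 2.** *The function $\bar u=u_++u_-$ is finite on $\mathbb R^d$.*

Under this assumption,
$$\Lambda_tu_\sigma(X_t)+\int_0^t\Lambda_sf_\sigma(X_s)\,ds\quad\text{is a martingale under every }\mathrm{P}_y. \tag{14}$$
Define $h$ by (1), using stopping times that take finitely many values in $[0,\infty)$. Define $\psi$, $v_\sigma$, and $\bar v$ as in §2. By (14), $\psi\le h\le\bar u$. On $K$ we have $v_\sigma=g_\sigma$.

A sampler now carries a continuous path $X$, a run length $N\in[0,\infty]$, and a finite measure $\rho$ on $\Omega\times[0,\infty)$. We require that $\rho$ be carried by $\{t\le N\}$ and that, for bounded Borel $\phi$,
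$$\int\phi(t,X_{\cdot\wedge t})\,d\rho=\mathrm{E}_x\int\phi(t,X_{\cdot\wedge t})\,|A|(dt). \tag{15}$$
Let $\xi=\operatorname{sgn}f$ off $K$ and $\xi=\operatorname{sgn}g$ on $K$. The signed measure $\nu(C)=\int_{C\times[0,\infty)}\xi(X_t)\,d\rho$ must satisfy $\nu\ll Q$, and the estimator is $W=d\nu/dQ$.

The analog of Lemma 1 is a version of a theorem of Mokobodzki on reduced functions; see Dellacherie and Meyer [5]. We prove the form that we need.

**Lemma 3.** *The function $h$ is Borel. There is a Borel function $\kappa$ with $0\le\kappa\le|f|$ such that $\Lambda_th(X_t)+\int_0^t\Lambda_s\kappa(X_s)\,ds$ is a $\mathrm{P}_x$-martingale.*

*Proof.* By (14), $\Lambda_t\psi(X_t)+\int_0^t\Lambda_s|f(X_s)|\,ds$ is a maximum of two submartingales. For finitely valued stopping times $\tau\le\tau'$, it follows that
$$\mathrm{E}_y\Lambda_\tau\psi(X_\tau)\le \mathrm{E}_y\Lambda_{\tau'}\psi(X_{\tau'})+\mathrm{E}_y\int_\tau^{\tau'}\Lambda_s|f(X_s)|\,ds. \tag{16}$$
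Put $B_t\phi(y)=\mathrm{E}_y\Lambda_t\phi(X_t)$. For a finite set $D$ of times, let $h_D$ be the value of (1) over $D$-valued stopping times. Backward induction shows that $h_D$ is Borel and $B_th_D=h_{D+t}$.

Rounding $\tau$ up in (16) shows that $h_{D_k}\uparrow h$ for $D_k=\{j2^{-k}:0\le j\le k2^k\}$. Hence $h$ is Borel and $B_th\le h$. Taking $\tau'=\max(\tau,t)$ in (16) then gives
$$0\le h-B_th\le\int_0^tB_s|f|\,ds.$$

Let $H_t=\Lambda_th(X_t)$. Consider the additive set function
$$F\times(r,t]\mapsto \mathrm{E}_x[H_r-H_t;\,F],\qquad F\in\mathcal F_r.$$
By the last inequality and the Markov property, it lies between zero and the finite measure $\Lambda_t|f(X_t)|\,dt\,d\mathrm{P}_x$. It therefore extends to a measure on the predictable sets. The Radon–Nikodym theorem gives a predictable process $0\le k_t\le|f(X_t)|$ for which $H_t+\int_0^t\Lambda_sk_s\,ds$ is a martingale.

Put $\kappa_\varepsilon=(h-B_\varepsilon h)/\varepsilon$. Then
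$$\Lambda_t\kappa_\varepsilon(X_t)=\mathrm{E}_x\Big[\frac1\varepsilon\int_t^{t+\varepsilon}\Lambda_sk_s\,ds\,\Big|\,\mathcal F_t\Big].$$
Conditional Jensen's inequality and continuity of translations in $L^1$ give
$$\mathrm{E}_x\int_0^\infty\Lambda_t|\kappa_\varepsilon(X_t)-k_t|\,dt\to0.$$
Choose $\varepsilon_i\downarrow0$ along which $\kappa_{\varepsilon_i}(X_t)\to k_t$, $dt\,d\mathrm{P}_x$-a.e. The function $\kappa=\min(|f|,\limsup_i\kappa_{\varepsilon_i})$ has the required properties. □

**Theorem 3.** *Under Assumption 2, the minimum variance over all samplers is $4v_+(x)v_-(x)$. It is zero if $u\ge0$ on $\mathbb R^d$.*

*If $\bar v(x)>0$, an optimal sampler draws a sign $\sigma$ with probability $v_\sigma(x)/\bar v(x)$ and then runs a time-homogeneous Markov process with an a.s. finite lifetime $N$. Its estimator equals $\sigma\bar v(x)$ a.s.*

The construction uses multiplicative representations of the kind developed by Itô and Watanabe [11] and Meyer [15].

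*Proof. Lower bound.* Let $\tau$ be finitely valued. Put $\tau'=\tau\wedge T$, $F=\{\sigma u(X_{\tau'})>0\}$, and $C=F\cap\{\tau'\le N\}$. Split the integral defining $\nu(C)$ according to whether $t\ge\tau'$ or $t<\tau'$. As in Theorem 1, (15) gives
$$\sigma\nu(C)\ge \mathrm{E}_x\Big[I(F)\,\sigma A[\tau',\infty)-\int_0^{\tau'}\Lambda_tf_{-\sigma}(X_t)\,dt\Big].$$
Because $X$ is stopped at $T$, (14) shows that the right side equals $\mathrm{E}_x\Lambda_\tau\psi(X_\tau)-u_{-\sigma}(x)$. Thus $\mathrm{E}_Q(\sigma W)^+\ge v_\sigma(x)$, and $\operatorname{var}_QW\ge4v_+(x)v_-(x)$.

*A representation of $v_\sigma$.* Define $a_\sigma,b_\sigma$ as in (8), using $\kappa$ from Lemma 3. Fix $\sigma$ and write $a,b,v$ for $a_\sigma,b_\sigma,v_\sigma$. Put
$$A_\sigma(dt)=\Lambda_ta(X_t)\,dt+I(T<\infty)\Lambda_Tg_\sigma(X_T)\,\delta_T(dt),\qquad V_t=I(t<T)\Lambda_tv(X_t).$$
By Lemma 3 and (14), $\Lambda_tv(X_t)+\int_0^t\Lambda_s(a-b)(X_s)\,ds$ is a martingale. Also $\mathrm{E}_xV_t\to0$, since $v\le u_\sigma$. Hence, for each $r\ge0$,
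$$V_r=\mathrm{E}_x\Big[A_\sigma(r,\infty)-\int_r^\infty\Lambda_tb(X_t)\,dt\,\Big|\,\mathcal F_r\Big]. \tag{17}$$

Let $\ell=b/v$, with $\ell=0$ where $b=0$ and $\ell=\infty$ where $v=0<b$. Put $\Gamma_{r,t}=\exp(-\int_r^t\ell(X_s)\,ds)$. We claim that
$$V_r=\mathrm{E}_x\Big[\int_{(r,\infty)}\Gamma_{r,t}\,A_\sigma(dt)\,\Big|\,\mathcal F_r\Big]. \tag{18}$$
To see this, define $\Gamma^j$ using $\ell_j=\min(\ell,j)$, so that $1=\Gamma^j_{r,t}+\int_r^t\ell_j(X_s)\Gamma^j_{r,s}\,ds$. Integrate this identity over $t>r$ against $A_\sigma(dt)-\Lambda_tb(X_t)\,dt$. Fubini's theorem and (17), applied at $r$ and at $s$, yield
$$V_r=\mathrm{E}_x\Big[\int_{(r,\infty)}\Gamma^j_{r,t}\,A_\sigma(dt)-\int_r^\infty\Gamma^j_{r,t}\Lambda_t(b-\ell_jv)(X_t)\,dt\,\Big|\,\mathcal F_r\Big].$$
Here $0\le b-\ell_jv\le b$, and $b-\ell_jv\to b\,I(\ell=\infty)$. On every path, $\Gamma_{r,t}I(\ell(X_t)=\infty)=0$ for almost every $t>r$. Dominated convergence proves (18).

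*The sampler.* Let $\Omega$ consist of triples $(\sigma,\omega,N)$, where $\omega$ is a path and $0<N<\infty$. On the part with sign $\sigma$, put $\lambda(d\omega,dN)=\mathrm{P}_x(d\omega)A_\sigma(dN)$. Comparing (17) and (18) gives, on this part,
$$\int_F(1-\Gamma_{r\wedge N,N})\,d\lambda=\mathrm{E}_x\Big[\int_r^\infty\Lambda_tb(X_t)\,dt;\,F\Big],\qquad F\in\mathcal F_r. \tag{19}$$
Let $\eta$ be the Stieltjes measure on $(0,N]$ of the right-continuous version of the nondecreasing function $r\mapsto\Gamma_{r\wedge N,N}$. When $F$ is the whole path space, the right side of (19) is continuous in $r$. So for each fixed $r\ge0$,
$$\eta(r,\infty)=1-\Gamma_{r\wedge N,N},\qquad\lambda\text{-a.e.}$$

By (19), the measures $d\lambda\,\eta(dt)$ and $d\mathrm{P}_x\,\Lambda_tb(X_t)\,dt$ agree on all sets $F\times(r,\infty)$ with $F\in\mathcal F_r$. These sets form a $\pi$-system generating the predictable sets for $t>0$. Since $X$ is continuous, the two measures give the same law to $(t,X_{\cdot\wedge t})$.

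Now put $d\rho=d\lambda\,[\delta_N(dt)+\eta(dt)]$. Since
$$\sum_\sigma\big[A_\sigma(dt)+\Lambda_tb_\sigma(X_t)\,dt\big]=|A|(dt),$$
condition (15) holds. The sign $\xi(X_t)$ equals $\sigma$ a.e. for the first part of $\rho$ and $-\sigma$ a.e. for the second. Hence $\nu=\sigma\Gamma_{0,N}\lambda$.

By (18), the part of $\Gamma_{0,N}\lambda$ with sign $\sigma$ has mass $v_\sigma(x)$. If $\bar v(x)=0$, then $\nu=0$ and any $Q$ is optimal. Otherwise take $Q^*=\Gamma_{0,N}\lambda/\bar v(x)$. Then $N<\infty$ and $W=\sigma\bar v(x)$, so the lower bound is attained.

Finally, (18) gives
$$Q^*(F,\ N>r\mid\sigma)=\mathrm{E}_x[\Gamma_{0,r}V_r;\,F]/v_\sigma(x),\qquad F\in\mathcal F_r.$$
Because $\Gamma$ and $\Lambda$ are multiplicative, the process killed at $N$ is time-homogeneous Markov given $\sigma$. Its transition operator is $\phi\mapsto \mathrm{E}_y[\Gamma_{0,t}V_t\phi(X_t)]/v_\sigma(y)$. If $u\ge0$ everywhere, then $\psi=u_+$, so $h=u_+$ by (14), and $v_-=0$. □

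## 5. Examples.

The first example shows that optimizing the change of measure for a fixed estimator can leave an arbitrarily large gap. The second illustrates the zero-variance criterion for a queue. In the third, (2) can be computed in closed form.

**Example 1 (Separation from the Standard Estimators).** A chain moves from state $0$ to state $1$, and then to one of two terminal states $2_+,2_-$ with equal probabilities. Let $\beta=1$, $c\ge1$, and
$$f(0)=-c,\qquad f(1)=c+1,\qquad f(2_\pm)=\pm2c.$$
Starting from $0$, we have $Z=1\pm2c$ and $u(0)=1$. Under any admissible change of measure:

- The conventional estimator has variance at least $(\mathrm{E}|Z|)^2-1=4c^2-1$.
- The filtered estimator, with or without killing, has variance at least $4c^2$. Indeed, its last term has absolute mean $2c$ and has mean zero given the earlier terms.
- The last-event estimator has absolute mean $\bar u(0)=4c+1$, and hence variance at least $(4c+1)^2-1$.

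However, $h(2_\pm)=2c$ and $h(1)=h(0)=2c+1=u_+(0)$, so the minimum variance is zero. Here even a covering sampler attains it. Keep the original dynamics, and let $(w_0,w_1,w_2)$ be $(2,\frac1{c+1},1)$ on the path to $2_+$ and $(0,\frac{2c+1}{c+1},1)$ on the path to $2_-$. Then $W=1$ on both paths.

**Example 2 (Centered Cost in a Queue).** Consider the reflected simple random walk with upward probability $\theta\in(1/3,1/2)$. Its stationary mean is $\bar y=\theta/(1-2\theta)>1$. Let $K=\{0\}$, $\beta=1$, $f(0)=0$, and $f(y)=y-\bar y$ for $y\ge1$. The reward changes sign, but
$$u(y)=\frac{y(y+1)}{2(1-2\theta)}\ge0.$$
Theorem 2 gives a terminating zero-variance sampler from every state. It stops at $y\ge1$ with probability $(y-\bar y)^+/u(y)$. The kernel $M_+$ alone would never reach $K$.

**Example 3 (Difference of Brownian Occupation Times).** Let $X$ be standard Brownian motion stopped on leaving $(-1,1)$, with $f(y)=\operatorname{sgn}y$ on that interval and $g=\chi=0$. Then $u(y)=y(1-|y|)$ and $\bar u(y)=1-y^2$, so
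$$\psi(y)=\tfrac12(1+|y|-2y^2).$$
The function $h$ is the least concave majorant of $\psi$ on $[-1,1]$. It equals $9/16$ on $[-1/4,1/4]$ and $\psi$ elsewhere. By Theorem 3, the minimum variance is
$$2\,\Big[\big(\tfrac14-|x|\big)^+\Big]^2\big(|x|+\tfrac18\big).$$
Zero variance is therefore possible exactly when $|x|\ge1/4$, although the total reward takes both signs from every interior point. At $x=0$ the minimum is $1/64$, whereas a last-event estimator has variance at least $\bar u(0)^2=1$.

## 6. Performance in terms of variance and completion time.

We return to Markov chains, under Assumption 1. We show that the bounds (6) can be attained simultaneously for both signs and all $n$, and that they determine the best possible performance.

By the last assertion of Lemma 1, $\Phi_\sigma\phi=(B\phi-b_\sigma)^+$ whenever $0\le\phi\le v_\sigma$. In particular,
$$v_{\sigma,1}=Bv_\sigma-b_\sigma=v_\sigma-a_\sigma.$$
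Since $\Phi_\sigma$ is monotone, $v_{\sigma,k}$ decreases in $k$. Its limit is zero because $v_{\sigma,k}\le B^ku_\sigma$. Put $\Delta_{\sigma,k}=v_{\sigma,k}-v_{\sigma,k+1}$. Then
$$\Delta_{\sigma,0}=a_\sigma,\qquad 0\le\Delta_{\sigma,k}\le B\Delta_{\sigma,k-1}\ \ (k\ge1),\qquad \sum_{k\ge0}\Delta_{\sigma,k}=v_\sigma.$$
Let $\gamma_{\sigma,k}=\Delta_{\sigma,k}/B\Delta_{\sigma,k-1}$, with value $1$ where the denominator vanishes. The sum in (11) equals $Bv_\sigma-v_{\sigma,1}=b_\sigma$, so Lemma 2 applies.

Let $q$ be a probability on pairs $(\sigma,m)$ that is positive wherever $\Delta_{\sigma,m}(x)>0$. Define $Q^q$ by drawing $(\sigma,m)$ from $q$ and making $N=m$ transitions. When $k$ transitions remain, use the kernel
$$\frac{B(y,dz)\,\Delta_{\sigma,k-1}(z)}{B\Delta_{\sigma,k-1}(y)}.$$
The resulting path has law $\Gamma_{0,m}\lambda/\Delta_{\sigma,m}(x)$. If $\Delta_{\sigma,m}(x)=0$, use the constant path instead. By Lemma 2, this is a sampler, and its estimator equals
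$$W=\sigma\,\Delta_{\sigma,m}(x)/q(\sigma,m). \tag{20}$$
It attains equality in (6) for all $\sigma$ and $n$.

**Theorem 4.** *Under Assumption 1, for every sampler there is a probability $q$ as above such that*
$$Q^q(N\ge n)\le Q(N\ge n)\qquad\text{and}\qquad \mathrm{E}_{Q^q}\varphi(W)\le \mathrm{E}_Q\varphi(W)$$
*for all $n\ge0$ and all convex $\varphi:\mathbb R\to\mathbb R$.*

*Proof.* Adjoin to the given sampler an independent uniform variable $U$ on $(0,1)$. On $\{\sigma W>0,\ N=j\}$, where $0\le j\le\infty$, define
$$Y=\mathrm{E}_Q[(\sigma W)^+;N>j]+U\,\mathrm{E}_Q[(\sigma W)^+;N=j].$$
Under the measure $(\sigma W)^+dQ$, the law of $Y$ is Lebesgue measure on $(0,\mathrm{E}_Q(\sigma W)^+)$. By Theorem 1, this interval contains $(0,v_\sigma(x))$. The disjoint events
$$G_{\sigma,m}=\{\sigma W>0,\ v_{\sigma,m+1}(x)\le Y<v_{\sigma,m}(x)\}$$
therefore satisfy $\mathrm{E}_Q[W;G_{\sigma,m}]=\sigma\Delta_{\sigma,m}(x)$.

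Moreover, $N\ge m$ on $G_{\sigma,m}$. Indeed, if $\sigma W>0$ and $N=j<m$, then (6) gives $Y\ge v_{\sigma,j+1}(x)\ge v_{\sigma,m}(x)$.

Let $G$ be the union of these events. Put $J=(\sigma,m)$ on $G_{\sigma,m}$ and $J=(+,0)$ off $G$, and let $q$ be the law of $J$. Then $q$ is positive wherever $\Delta_{\sigma,m}(x)>0$. The second coordinate of $J$ is at most $N$, which proves the first inequality.

Put $\widetilde W=W\,I(G)$. Its mean is $v_+(x)-v_-(x)=\mathrm{E}_QW$. Let $l$ be a supporting line of $\varphi$ at zero. The function $\varphi-l$ is nonnegative and vanishes at zero, so $(\varphi-l)(\widetilde W)\le(\varphi-l)(W)$. Thus $\mathrm{E}_Q\varphi(\widetilde W)\le \mathrm{E}_Q\varphi(W)$. Finally, $\mathrm{E}_Q[\widetilde W\mid J]$ has the law of (20), and Jensen's inequality completes the proof. □

**Corollary 1.** *Suppose Assumption 1 holds and $\bar v(x)>0$.*

(i) *Let $\zeta:\{0,1,\dots,\infty\}\to[0,\infty]$ be nondecreasing. The infimum of the variance over samplers with $\mathrm{E}_Q\zeta(N)\le c$ is*
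$$\inf_q\Big\{\sum_{\sigma,m}\frac{\Delta_{\sigma,m}(x)^2}{q(\sigma,m)}-u(x)^2:\ \sum_{\sigma,m}q(\sigma,m)\zeta(m)\le c\Big\},$$
*with the convention $0/0=0$.*

(ii) *Every minimum-variance sampler satisfies*
$$Q(N\ge n)\ge\frac{v_{+,n}(x)+v_{-,n}(x)}{\bar v(x)},\qquad n\ge0.$$
*The choice $q(\sigma,m)=\Delta_{\sigma,m}(x)/\bar v(x)$ gives a minimum-variance sampler with equality for all $n$.*

(iii) *If $f\ge0$, the bound in (ii) is $B^nu(x)/u(x)$, and the time-homogeneous sampler $Q^*$ attains it. In this case, a zero-variance sampler with finite expected run length exists if and only if $\sum_nnB^nf(x)<\infty$.*

*Proof.* Part (i) follows from Theorem 4 and (20).

For (ii), minimum variance forces equality in $\mathrm{E}_QW^2\ge(\mathrm{E}_Q|W|)^2\ge\bar v(x)^2$. Hence $|W|=\bar v(x)$ a.s., and summing (6) over $\sigma$ gives the bound. For the stated $q$, (20) gives $|W|=\bar v(x)$, and the tail probabilities telescope.

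For (iii), we have $v_{+,n}=B^nu$ and $v_{-,n}=0$. Also $\gamma=1$ in the proof of Theorem 2, so $Q^*(N=m)=B^mf(x)/u(x)$. Both assertions follow. □
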